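# When integrated local depth attains the Bayes risk

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when classifiers built on the Integrated Dual Local Depth, with Gaussian random directions, attain the Bayes risk for functional data. For equiprobable Gaussian classes with a common covariance of infinite rank there is a dichotomy. If the covariance is rough relative to the directions, the maximum local depth classifier with a slowly vanishing locality level is Bayes consistent for all class means. Otherwise, and at every fixed level, there are means for which its error is close to $1/2$ while the Bayes risk is close to $0$. Eigenvalues decaying like $i^{-a}$ are rough for $a<2$ and are not for $a>2$. Brownian motion with white noise directions lies on the boundary and is rough. For rough power-law spectra and equivalent classes, a ratio of depth deficits converges to the $a$-th power of the likelihood ratio. Finally, a $DD^G$ classifier using a growing number of locality levels is Bayes consistent for arbitrary nonconstant Gaussian classes in a separable Banach space, and for almost every class distribution drawn from a Dirichlet process mixture with Cauchy-tailed base measure.

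## 1 Introduction

Classification is one of the main uses of data depth, and in $\mathbb R^d$ its theory is well developed. Ghosh and Chaudhuri [15] proved that assigning a point to the class in which it is deepest is Bayes consistent for equiprobable elliptical classes that differ in location. Li et al. [18] treated more general elliptical classes by learning a separator in the space of depth values, and Cuesta-Albertos et al. [9] developed this idea into the $DD^G$ classifier. Paindaveine and Van Bever [22] and Dutta et al. [13] obtained consistency for general densities by localizing.

These arguments work because the depth, or a limit of it, determines the density. For functional data there is no Lebesgue density, and the halfspace and projection depths degenerate (Chakraborty and Chaudhuri [7]). Mosler and Mozharovskyi [20] reach Bayes optimality by first mapping the curves to a finite dimensional space. Consistent rules that do not use depth are known (Biau et al. [3]), and the Bayes rule for Gaussian processes is well understood, including the cases where it makes no error (Delaigle and Hall [11], Berrendero et al. [2], Cuesta-Albertos and Dutta [8]). We know of no earlier result showing that a depth computed in the infinite dimensional space retains the information that the Bayes rule needs.

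Fernandez-Piana and Svarc [14] introduced the Integrated Dual Local Depth (IDLD). It averages the univariate local depth of Paindaveine and Van Bever [21] over random directions, as the depth of Cuevas and Fraiman [10] does in the global case. In their experiments small locality levels classify much better than the global depth, even when each class is a single Gaussian process. They close by proposing $DD^G$ classifiers based on local depth. Wang et al. [24] have since found numerical gains from pooling locality levels for multivariate data.

Our goal is to decide whether these procedures can be optimal. We prove the following, for Gaussian directions.

1. For equiprobable Gaussian classes with a common covariance of infinite rank, we give a necessary and sufficient condition for the maximum local depth classifier, at a slowly vanishing level, to be Bayes consistent for all means (Theorem 1). No fixed level has this property.
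2. Under that condition, for power-law spectra and equivalent classes, the local depth recovers the Radon–Nikodym derivative (Theorem 2).
3. The local depths at infinitely many suitable levels form a sufficient statistic for any nonconstant Gaussian classes (Theorem 3). For almost every distribution drawn from a Cauchy-tailed Dirichlet process mixture, they determine the point itself (Theorem 4). In both cases a $DD^G$ classifier is Bayes consistent (Corollary 1).

The main tool is an exact formula that expresses the IDLD of a Gaussian measure through ridge-regularized Mahalanobis distances. For rough covariances, a small locality level acts as a small ridge parameter. Thus localization can help even without multimodality: it selects the rare directions in which the point is most outlying.

Section 2 contains the definitions. Section 3 studies the maximum local depth classifier and Section 4 the $DD^G$ classifier. Section 5 gives some concluding remarks. The proofs are collected in the Appendix.

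## 2 General Framework and Definitions

### 2.1 Integrated Dual Local Depth

Let $Z$ have a continuous distribution function $F$, and let $\beta\in(0,1]$ and $t\in\mathbb R$. Let $\lambda\in(0,\infty]$ be the smallest number with $F(t+\lambda)-F(t-\lambda)=\beta$. Define the *imbalance*
$$
b_\beta(t,F)=\frac1\beta\,E\big[\operatorname{sign}(t-Z)\,1\{|Z-t|\le\lambda\}\big].
$$
The local simplicial depth used in [14] is
$$
\frac{2}{\beta^2}\big(F(t+\lambda)-F(t)\big)\big(F(t)-F(t-\lambda)\big)=\frac{1-b_\beta(t,F)^2}{2}.
$$

Let $\mathbb E$ be a separable Banach space, $H$ a separable Hilbert space and $\iota:\mathbb E\to H$ a bounded injective linear map. A *Gaussian direction* is
$$
f(x)=\sum_i\xi_i\langle\iota x,e_i\rangle,
$$
where $(e_i)$ is an orthonormal basis of $H$ and the $\xi_i$ are independent standard normal variables. We write $Q$ for its law. This covers two choices.

* A centered nondegenerate Gaussian measure on $\mathbb E'$, as in [10, 14]. Here $H$ is the closure in $L^2(Q)$ of the evaluations $f\mapsto f(x)$.
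* White noise on $\mathbb E=H=L^2[0,1]$, the continuum version of drawing directions uniformly from the sphere on a grid. Here $f$ is a measurable, rather than continuous, functional.

If $X\sim P$, the distribution function $F_f$ of $f(X)$ is defined for $Q$-almost every $f$. We call $P$ *continuous* if $F_f$ is continuous $Q$-almost surely. For such $P$,
$$
IDLD^\beta(x,P)=\frac{1-\Delta^\beta(x,P)}2,\qquad \Delta^\beta(x,P)=\int b_\beta(f(x),F_f)^2\,dQ(f).
$$
We call $\Delta^\beta$ the *depth deficit*. It does not depend on the basis. Replacing $X$ by $\iota X$ changes neither the depth nor the Bayes risk, so we regard the data as elements of $H$.

### 2.2 Rough and smooth covariances

Let $P=\mathcal N(m,K)$, where $K\ne0$ is the covariance operator in $H$. Let $\kappa_1\ge\kappa_2\ge\cdots$ be its positive eigenvalues and $e_1,e_2,\dots$ the corresponding eigenvectors. If $\mathbb E$ is a Hilbert space, $X$ has covariance $\Sigma$ and $Q=\mathcal N(0,S)$, then $K=S^{1/2}\Sigma S^{1/2}$. So $K$ depends on both the data and the directions.

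The projection $f(X)$ is normal with mean $f(m)$ and variance $\sigma_f^2=\sum_i\kappa_i\xi_i^2$. For $y\in H$ put
$$
z_y=\frac{f(y)}{\sigma_f},\qquad J(y)=\frac\pi8\int z_y^2\,e^{z_y^2}\,dQ\in[0,\infty].
$$
We show in the Appendix that $\Delta^\beta(x,P)/\beta^2\to J(x-m)$ as $\beta\to0$.

**Definition 1.** Let $Y\sim\mathcal N(0,K)$. The covariance $K$ is *rough* if $J(Y)=\infty$ almost surely, and *smooth* if $J(Y)<\infty$ almost surely.

**Proposition 1.** *Every $K$ of infinite rank is either rough or smooth. Moreover:*

*(a) $K$ is rough if $\limsup_i i^2\kappa_i=\infty$, or if $\kappa_i^{-1/2}=ci+O(1)$ for some $c>0$.*

*(b) $K$ is smooth if $\kappa_i\sim ci^{-a}$ with $a>2$.*

*(c) Let $\mathbb E$ be a Hilbert space, and let $\Sigma$ be injective with eigenvalues $\mu_1\ge\mu_2\ge\cdots$ satisfying $\log(1/\mu_i)=o(i)$. Then $K$ is rough for some nondegenerate Gaussian measure $Q$ on $\mathbb E'$.*

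**Remark 1.** With white noise directions, Brownian motion and the stationary Ornstein–Uhlenbeck process satisfy the second condition in (a). With the Brownian directions used in [14], Brownian motion has $\kappa_i\sim(\pi i)^{-4}$ and is smooth. For a Gaussian measure $Q$ on the dual of a Hilbert space, $\sum_i\sqrt{\kappa_i}\le(\operatorname{tr}S\operatorname{tr}\Sigma)^{1/2}<\infty$. In that setting a rough spectrum cannot be a power law, and the one constructed in (c) has long plateaus.

## 3 Empirical Version and Asymptotic Results

Let $X_1,\dots,X_n$ be a sample from $P$, and let $k=[n\beta]\ge1$. Let $\hat b(f)$ be the average of $\operatorname{sign}(f(x)-f(X_i))$ over the $k$ projections nearest to $f(x)$. Given independent directions $f_1,\dots,f_M$ drawn from $Q$, put
$$
\hat\Delta^\beta(x)=\frac1M\sum_{l=1}^M\hat b(f_l)^2 .
$$
Then $(1-\hat\Delta^\beta)/2$ is the empirical IDLD of [14], with closed neighborhoods.

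**Proposition 2.** *For every continuous $P$ and every $x$,*
$$
\Big\|\sqrt{\hat\Delta^\beta(x)}-\sqrt{\Delta^\beta(x,P)}\Big\|_{L^2}\le\frac8{\sqrt{n\beta}}+\frac1{\sqrt M}.
$$

Suppose we have a sample of size at least $n$ from each of the classes $P_1,\dots,P_G$. The *maximum local depth classifier* assigns $x$ to the class with the smallest empirical deficit. Its risk $R_n$ is the probability of misclassifying a new observation, and $R^*$ denotes the Bayes risk. We let the level vanish at a rate satisfying
$$
\beta_n\to0,\qquad n\beta_n^3\to\infty,\qquad M_n\beta_n^2\to\infty. \tag{1}
$$

**Theorem 1.** *Let the classes $P_j=\mathcal N(m_j,K)$ be equiprobable, with distinct means and with $K$ of infinite rank.*

*(a) If $K$ is rough and (1) holds, then $R_n\to R^*$ for every choice of the means.*

*(b) Suppose that $K$ is smooth and (1) holds, or that $K$ is arbitrary, $\beta\in(0,1]$ is fixed and $n,M\to\infty$. Then for every $\eta>0$ there are two means for which $R^*<\eta$ and $\liminf_nR_n>1/2-\eta$.*

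Part (a) includes perfect classification: if no difference of means lies in the Cameron–Martin space of $K$, then $R_n\to0$. The classifier estimates no mean, covariance or eigenfunction.

**Theorem 2.** *Let $K$ be rough with $\kappa_i\sim ci^{-a}$. Let $P_0=\mathcal N(m_0,K)$ and $P_1=\mathcal N(m_1,K)$ be equivalent. Then, for $P_0$-almost every $x$,*
$$
\lim_{\beta\to0}\ \frac{1-2\,IDLD^\beta(x,P_0)}{1-2\,IDLD^\beta(x,P_1)}=\Big(\frac{dP_1}{dP_0}(x)\Big)^{a}.
$$
*Under (1), the ratio of the empirical deficits converges in probability to the same limit.*

Thus $(\Delta^\beta)^{-1/a}$ plays the part of a density in these models. For two such classes with priors $\pi_j$, minimizing $\pi_j^{-a}\hat\Delta_j^{\beta_n}$ is Bayes consistent. For Brownian motion with white noise directions, $a=2$.

## 4 Local Depth Profiles

We now allow unequal covariances and arbitrary positive priors, and we drop the roughness condition. For a countable set $B\subset(0,1]$, the *profile* of $x$ is
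$$
\Pi_B(x)=\big(IDLD^\beta(x,P_j):\ \beta\in B,\ 1\le j\le G\big).
$$
We call it *sufficient* if the posterior class probabilities are almost surely Borel functions of it.

**Theorem 3.** *Let $P_j=\mathcal N(m_j,K_j)$ with $K_j\neq0$, for $1\le j\le G$. If $B$ has an accumulation point in $(0,1]$, then $\Pi_B$ is sufficient.*

For instance, $B$ may consist of the rationals in $[0.2,0.4]$, the range recommended in [14].

To treat multimodal classes we draw a class distribution from a Dirichlet process mixture, written in the form of Sethuraman [23]:
$$
P=\sum_{j\ge1}p_j\,\mathcal N(R_j\Theta_j,K),\qquad p_j=V_j\prod_{k<j}(1-V_k). \tag{2}
$$
Here $K\ne0$, the $V_j$ are $\mathrm{Beta}(1,\alpha)$, and the $R_j$ are absolute values of standard Cauchy variables. The $\Theta_j$ have a common law with full support in the unit sphere of $\mathbb E$. All these variables are independent.

**Theorem 4.** *For almost every $P$ drawn from (2), the map*
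$$
x\mapsto\big(IDLD^{1-2^{-k}}(x,P)\big)_{k\ge1}
$$
*is injective on $\mathbb E$. Hence, if $B$ contains these levels and $P$ is one of the classes, then $\Pi_B$ is sufficient whatever the other continuous classes are.*

Consider the following $DD^G$ classifier, with polynomial separators as in [18]. Enumerate all $G$-tuples of polynomials with rational coefficients in finitely many coordinates of the profile. Each tuple defines a rule, which chooses the class whose polynomial is largest. Given $2n$ labeled observations, estimate the profile from the first $n$, using $M_n\to\infty$ directions. Among the first $n$ rules, select one with the fewest errors on the remaining observations.

**Corollary 1.** *Under the assumptions of Theorem 3 or of Theorem 4, the risk of this classifier converges to $R^*$.*

## 5 Concluding Remarks

In the Gaussian location model, the roughness of the covariance relative to the directions decides whether maximum local depth is optimal. The law of the directions therefore matters as much as the locality level. For Brownian noise, replacing Brownian directions by white noise moves the classifier from part (b) of Theorem 1 to part (a).

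Our results are asymptotic and give no rates. Theorem 3 uses analytic continuation and Theorem 4 uses the extreme tails of the mixture, so convergence in Corollary 1 may be slow. We do not know whether the profile is sufficient for all continuous classes, or even for all finite Gaussian mixtures.

## 6 Appendix

Throughout, $\varphi$ and $\Phi$ are the standard normal density and distribution function, and $\bar\Phi=1-\Phi$. The constants $c,C$ may change from line to line.

### 6.1 The local depth of a Gaussian measure

Put $\psi_\beta(t)=b_\beta(t,\Phi)^2$ and $\psi_0(t)=\frac\pi8t^2e^{t^2}$.

**Lemma 1.** *The function $\psi_\beta$ is even and vanishes at $0$. Its derivative is continuous, bounded, and positive on $(0,\infty)$. Moreover, $\psi_\beta/\beta^2\to\psi_0$ pointwise as $\beta\to0$, and $\psi_\beta\le64\beta^2\psi_0$ for $\beta\le1/2$.*

*Proof.* For $\beta=1$ we have $b_1=2\Phi-1$. For $\beta<1$ we have $\beta b_\beta=2\Phi(t)-\Phi(t-\lambda)-\Phi(t+\lambda)$, an odd function of $t$. Write $\varphi_\pm=\varphi(t\pm\lambda)$. Implicit differentiation, as in [14], gives
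$$
\beta b_\beta'(t)=2\varphi(t)-\frac{4\varphi_+\varphi_-}{\varphi_++\varphi_-}.
$$
This is at most $2\varphi(0)$, and it is positive because $1/\varphi$ is strictly convex.

Next let $t\geq0$. Then
$$
b_\beta(t)=\frac{\int_0^\lambda e^{-s^2/2}\sinh(ts)\,ds}{\int_0^\lambda e^{-s^2/2}\cosh(ts)\,ds}\le t\lambda .
$$
As $\beta\to0$, we have $\lambda\sim\beta/(2\varphi(t))$ and $b_\beta(t)\sim t\lambda/2$, which gives the limit.

For the bound it suffices to show that $\lambda\le2\beta/\varphi(t)$. If $\lambda\le2t$, the density is at least $\varphi(t)$ on $[t-\lambda,t]$, so $\beta\ge\lambda\varphi(t)$. Otherwise the neighborhood contains $[-\lambda/2,\lambda/2]$. Then $\beta\le1/2$ forces $\lambda<2$, so $\beta\ge\lambda\varphi(1)\ge\lambda\varphi(t)/2$. ∎

Write $\Delta^\beta(y)=\Delta^\beta(m+y,\mathcal N(m,K))$ and $S_y(t)=Q(|z_y|>t)$. Then
$$
\Delta^\beta(y)=\int\psi_\beta(z_y)\,dQ=\int_0^\infty\psi_\beta'(t)\,S_y(t)\,dt. \tag{3}
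$$
Dominated convergence when $J(y)<\infty$, and Fatou's lemma otherwise, show that $\Delta^\beta(y)/\beta^2\to J(y)$.

For $u\in\mathbb R$ define
$$
r_y(u)=\langle y,(K+e^{-u})^{-1}y\rangle,\qquad \theta_i(u)=\frac{\kappa_i}{\kappa_i+e^{-u}},
$$
$$
N(u)=\sum_i\theta_i(u),\qquad L(u)=\sum_i\log(1+e^u\kappa_i).
$$
Thus $r_y$ is a squared ridge Mahalanobis distance; see [1] for a related regularization. Dots denote derivatives in $u$. For $y\neq0$, termwise differentiation gives
$$
\dot L=N\le L,\qquad 0<\dot N\le N,\qquad 0<\dot r_y\le r_y,\qquad|\ddot r_y|\le\dot r_y. \tag{4}
$$
Also, $y\mapsto\dot r_y(u)^{1/2}$ is a norm. For $0<v<r_y(\infty)$ put
$$
\omega_y(v)=\frac{e^{-L(u)/2}}{\dot r_y(u)},\qquad\text{where } r_y(u)=v .
$$

**Lemma 2.** *Let $y\ne0$. For $0<t<r_y(\infty)^{1/2}$,*
$$
S_y(t)=\frac t\pi\int_{t^2}^{r_y(\infty)}\frac{\omega_y(v)}{\sqrt{v-t^2}}\,dv, \tag{5}
$$
*and $S_y$ vanishes for $t\ge r_y(\infty)^{1/2}$. The function $S_y$ is real analytic on $[0,r_y(\infty)^{1/2})$, including at $0$. It determines the function $r_y$.*

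*Proof.* We use the Laplace transform method for ratios of quadratic forms (see Magnus [19]). Weighting the law of $(\xi_i)$ by $\exp(-e^u\sigma_f^2/2)$ gives a Gaussian measure of total mass $e^{-L(u)/2}$. After normalization, $e^{u/2}f(y)$ has variance $r_y(u)$ under it. Hence
$$
\int e^{-e^u\sigma_f^2/2}\,|e^{u/2}f(y)|^p\,dQ=\frac{2^{p/2}\Gamma(\frac{p+1}2)}{\sqrt\pi}\,r_y(u)^{p/2}e^{-L(u)/2}.
$$
Integrating over $u\in\mathbb R$ gives
$$
\int|z_y|^p\,dQ=\frac{\Gamma(\frac{p+1}2)}{\sqrt\pi\,\Gamma(\frac p2)}\int v^{p/2}\omega_y(v)\,dv. \tag{6}
$$
Both sides are finite for $0<p<1$, since $r_y\le e^u\|y\|^2$ and $e^{-L/2}\le(1+e^u\kappa_1)^{-1/2}$.

Multiply the right side of (5) by $pt^{p-1}$ and integrate in $t$. The result is the right side of (6). By uniqueness of the Mellin transform, (5) holds for almost every $t$, and $S_y=0$ on $[r_y(\infty)^{1/2},\infty)$.

The functions $r_y$ and $L$ are analytic in $s=e^u$ on $[0,\infty)$, and $r_y=\|y\|^2s+O(s^2)$. Therefore $\omega_y(v)=1/v+\omega^*(v)$, with $\omega^*$ analytic on $[0,r_y(\infty))$. For $t^2<v_0<r_y(\infty)$, the right side of (5) equals
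$$
\frac2\pi\arccos\frac t{\sqrt{v_0}}+\frac{2t\sqrt{v_0-t^2}}\pi\int_0^1\omega^*\big(t^2+(v_0-t^2)w^2\big)\,dw+\frac t\pi\int_{v_0}^{r_y(\infty)}\frac{\omega_y(v)\,dv}{\sqrt{v-t^2}} .
$$
This is analytic for $|t|<\sqrt{v_0}$. Since $S_y$ is monotone, (5) holds at every point of the stated interval.

Finally, $S_y$ determines the measure $\omega_y(v)\,dv$ through (6). The identity
$$
\int_{r_y(u)}^{r_y(\infty)}\omega_y(v)\,dv=\int_u^\infty e^{-L(w)/2}\,dw
$$
then determines $r_y(u)$. ∎

Applying (5) to $\psi_0$ gives
$$
J(y)=\int_{\mathbb R}\Psi(r_y(u))\,e^{-L(u)/2}\,du,\qquad \Psi(r)=\frac14\int_0^{\pi/2}\big(r\sin^2\!\vartheta+r^2\sin^4\!\vartheta\big)\,e^{r\sin^2\vartheta}\,d\vartheta. \tag{7}
$$
The function $\Psi$ is strictly increasing. We have $\Psi(r)\asymp r$ on $(0,1]$ and, by Laplace's method, $\Psi(r)\asymp r^{3/2}e^r$ on $[1,\infty)$. In particular, the integral in (7) always converges at $-\infty$.

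From here until the end of Section 6.3, $K$ has infinite rank and $Y=\sum_i\sqrt{\kappa_i}Z_ie_i$, with independent standard normal $Z_i$. Thus $r_Y=\sum_i\theta_iZ_i^2$.

Put $g_i=\langle h,e_i\rangle/\sqrt{\kappa_i}$ for $h\in H$. The Cameron–Martin theorem [5] says that $\mathcal N(h,K)$ and $\mathcal N(0,K)$ are equivalent if $r_h(\infty)<\infty$, and singular otherwise. In the first case $r_h(\infty)=\sum_ig_i^2$, and the log likelihood ratio is $\ell_h(Y)=\sum_i(g_iZ_i-g_i^2/2)$.

**Lemma 3.** *Fix $h\in H$. Almost surely, as $u\to\infty$, we have $r_Y/N\to1$ and*

*(i) $r_{Y-h}-r_Y\to-2\ell_h(Y)$, if $r_h(\infty)<\infty$;*

*(ii) $(r_{Y-h}-r_Y)/r_h\to1$, if $r_h(\infty)=\infty$.*

*Proof.* The weights $\theta_i$ decrease in $i$, and each tends to $1$ as $u\to\infty$. Summation by parts therefore gives two facts.

* If $\sum_ix_i$ converges, then $\sum_i\theta_ix_i\to\sum_ix_i$.
* If $c_i\ge0$, $\sum_ic_i=\infty$, $\sum_i\theta_ic_i<\infty$ and $\sum_{i\le n}x_i=o(\sum_{i\le n}c_i)$, then $\sum_i\theta_ix_i=o(\sum_i\theta_ic_i)$.

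The strong law with $x_i=Z_i^2-1$ and $c_i=1$ gives $r_Y/N\to1$. Next,
$$
r_{Y-h}-r_Y=r_h-2\sum_i\theta_ig_iZ_i,\qquad r_h\ge\sum_i\theta_ig_i^2.
$$
If $\sum_i g_i^2<\infty$, apply the first fact to $x_i=g_iZ_i$. Otherwise apply the second with $c_i=g_i^2$, again using the strong law. ∎

### 6.2 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Changing finitely many $Z_i$ changes $r_Y$ by a bounded function. By (7), $\{J(Y)=\infty\}$ is therefore a tail event, and it has probability $0$ or $1$.

Let $W=\sum_i\theta_i^2$, which tends to infinity with $u$. We claim that $K$ is rough whenever
$$
\limsup_{u\to\infty}\frac{2N-L}{\sqrt W}>-\infty. \tag{8}
$$
Choose $u_n\to\infty$ along which this ratio is bounded below. By Lyapunov's theorem, $(r_Y-N)/\sqrt{2W}$ is asymptotically standard normal. So the events $\{r_Y(u_n)\ge L(u_n)/2\}$ have probabilities bounded away from zero, and with positive probability infinitely many occur.

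On the interval $[u_n,u_n+1/N(u_n)]$, (4) shows that $L\le L(u_n)+e$ for large $n$. When the event occurs, $r_Y(u_n)\ge N(u_n)/2$, and this interval contributes at least $cN(u_n)^{3/2}/N(u_n)$ to (7). This tends to infinity, which proves the claim.

(a) Suppose that (8) fails. Then, for large $u$,
$$
\frac d{du}\big(Le^{-u/2}\big)=(N-L/2)e^{-u/2}\le-\sqrt W\,e^{-u/2}. \tag{9}
$$
Hence $L\le Ce^{u/2}$. Taking $e^u=1/\kappa_i$ gives $i\log2\le C\kappa_i^{-1/2}$, which contradicts the first condition.

Under the second condition, $W\ge c'e^{u/2}$. Also $L=(\pi/c)e^{u/2}+O(u)$, by comparison with the product formula for $\sinh$. Integrating (9) from $u$ to $\infty$ gives $Le^{-u/2}-\pi/c\ge c''e^{-u/4}$, again a contradiction.

(b) If $\kappa_i\sim ci^{-a}$, comparison with an integral gives
$$
N\sim c'e^{u/a},\qquad L\sim aN. \tag{10}
$$
By Lemma 3, $r_Y-L/2\sim(1-a/2)N$. So (7) converges when $a>2$.

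(c) Choose integers $0=I_0<I_1<\cdots$ and put $k_n=2^{-n}\mu_{I_n}/I_n$. Let $S$ have the same eigenvectors as $\Sigma$, with eigenvalues $k_n/\mu_i$ for $I_{n-1}<i\le I_n$. Then $\operatorname{tr}S\le1$, and $\kappa_i=k_n$ on the $n$-th block.

The $i$-th term of $2N-L$ is $2\theta_i+\log(1-\theta_i)$. Take $e^u=1/k_n$. The $n$-th block contributes $(1-\log2)(I_n-I_{n-1})$. Later terms are nonnegative, since they have $\theta_i\le1/2$. Earlier terms contribute at least $-I_{n-1}\log(1+k_1/k_n)$, which is $o(I_n)$ as $I_n\to\infty$ with $I_{n-1}$ fixed. So the $I_n$ can be chosen successively to make $2N-L\ge0$ at these points, and (8) holds. ∎

*Proof of Proposition 2.* Fix $f$ and write $b=b_\beta(f(x),F_f)$. Let $n'$ be the number of projections within distance $\lambda$ of $f(x)$, and let $A$ be the sum of their signs. Both have variance at most $n\beta$, and their means are $n\beta$ and $n\beta b$.

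This set of projections and the set of the $k$ nearest ones are nested. Hence $|k\hat b-A|\le|n'-k|$, and
$$
k\|\hat b-b\|_{L^2}\le2\sqrt{n\beta}+2.
$$
Since $k\ge n\beta/2$ and $n\beta\geq1$, we get $\|\hat b-b\|_{L^2}\le8/\sqrt{n\beta}$.

Let $\Delta=\Delta^\beta(x,P)$, and let $\Delta_M$ be the average of $b^2$ over the $M$ directions. The triangle inequality in $\mathbb R^M$ bounds the $L^2$ distance between $\sqrt{\hat\Delta^\beta}$ and $\sqrt{\Delta_M}$ by $8/\sqrt{n\beta}$. If $\Delta=0$ then $\Delta_M=0$. Otherwise, $\operatorname{Var}\Delta_M\le\Delta/M$ because $|b|\le1$, and $|\sqrt{\Delta_M}-\sqrt\Delta|\le|\Delta_M-\Delta|/\sqrt\Delta$. This gives the term $1/\sqrt M$. ∎

In particular, under (1), for each $x$,
$$
\sqrt{\hat\Delta^{\beta_n}(x)}=\sqrt{\Delta^{\beta_n}(x,P)}+o_P(\beta_n). \tag{11}
$$

### 6.3 Maximum local depth

The next lemma shows that the upper tail of $|z_y|$ detects the Bayes decision, whatever the spectrum of $K$.

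**Lemma 4.** *Let $y,\tilde y\in H$ and $d=r_{\tilde y}-r_y$. Suppose that, as $u\to\infty$,*
$$
r_y/N\to1,\qquad\liminf d>0,\qquad r_{\tilde y-y}=O(d).
$$
*Then there are $\eta>0$ and $t_0$ such that $S_{\tilde y}(t)\ge(1+\eta)S_y(t)$ for all $t\ge t_0$.*

*Proof.* For large $v$, define $u$ and $\tilde u$ by $r_y(u)=v=r_{\tilde y}(\tilde u)$. Both tend to infinity with $v$, and $\delta=u-\tilde u>0$. Put
$$
p=\dot r_y(\tilde u),\qquad x=d(\tilde u)/p,\qquad N=N(\tilde u).
$$
Since $p\le r_y(\tilde u)\le2N$, we have $x\ge c_0/N$ for some $c_0>0$.

By (4), $d(\tilde u)=r_y(u)-r_y(\tilde u)\le p(e^\delta-1)$. Therefore $\delta\ge\log(1+x)$. Also by (4),
$$
L(u)-L(\tilde u)\ge N\delta,\qquad\dot r_y(u)\ge pe^{-\delta}.
$$
The triangle inequality, together with $\dot r_{\tilde y-y}\le r_{\tilde y-y}\le Cd$, gives $\dot r_{\tilde y}(\tilde u)\le p(1+\sqrt{Cx})^2$. Combining these bounds,
$$
\log\frac{\omega_{\tilde y}(v)}{\omega_y(v)}\ge\Big(\frac N2-1\Big)\log(1+x)-2\log\big(1+\sqrt{Cx}\big).
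$$
Now
$$
\log(1+\sqrt{Cx})\le C'(1+x^{-1/2})\log(1+x)=O(\sqrt N)\log(1+x).
$$
For large $v$ the log ratio is thus at least $\frac N4\log(1+c_0/N)$, which tends to $c_0/4$. The conclusion follows from (5). ∎

*Proof of Theorem 1(a).* Fix the true class $j$. For $P_j$-almost every $x$, the Bayes rule selects the unique $k$ that maximizes $dP_k/dP_j(x)$ among the classes equivalent to $P_j$.

Let $l\ne k$, and put $y=x-m_k$ and $\tilde y=x-m_l$. Statements that hold $P_k$-almost surely also hold $P_j$-almost surely. So we may assume that $J(y)=\infty$ and that Lemma 3 holds with $h=m_l-m_k$. If $P_l$ is equivalent to $P_k$, then $\ell_h(y)<0$ by the choice of $k$, and $r_h$ is bounded. If it is singular, part (ii) of Lemma 3 applies. In both cases the hypotheses of Lemma 4 hold.

By (3) and Lemma 1,
$$
\Delta^\beta(\tilde y)-(1+\eta)\Delta^\beta(y)\ge-(1+\eta)\psi_\beta(t_0)\ge-C\beta^2 .
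$$
Since $\Delta^\beta(y)/\beta^2\to\infty$, it follows that
$$
\frac{\sqrt{\Delta^\beta(\tilde y)}-\sqrt{\Delta^\beta(y)}}{\beta}\to\infty .
$$
By (11), the classifier selects $k$ with probability tending to one. Dominated convergence in $x$ gives $R_n\to R^*$. ∎

*Proof of Theorem 1(b).* Let $D=J$ in the first case and $D=\Delta^\beta$ in the second. Take the means $0$ and $h$, where $h$ is a finite linear combination of the $e_i$. Such an $h$ lies in the Cameron–Martin space, and hence in $\mathbb E$. In the first case $J(Y)$ and $J(Y\pm h)$ are almost surely finite.

By Proposition 2 the empirical deficits, divided by $\beta_n^2$ in the first case, converge in probability to the corresponding values of $D$. Hence
$$
\liminf_nR_n\ge\tfrac12\,q(h),\qquad q(h)=\mathbb P\big(D(Y-h)<D(Y)\big)+\mathbb P\big(D(Y+h)<D(Y)\big).
$$
We shall find a finite combination $k$ with $q(k)>1-\eta$. We then put $h_i=k+\gamma\sqrt{\kappa_i}\,e_i$ and show that, for every fixed $\gamma>0$,
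$$
D(Y\pm h_i)\to D(Y\pm k)\quad\text{in probability as } i\to\infty. \tag{12}
$$
This suffices. By (12), $q(h_i)>1-\eta$ for large $i$. The Bayes risk for $h_i$ is $\Phi(-r_{h_i}(\infty)^{1/2}/2)\le\Phi(-\gamma/2)$, which is below $\eta$ for large $\gamma$.

*The case $D=J$.* By (7), $J(y)$ is strictly increasing in $|\langle y,e_1\rangle|$ whenever it is finite. So $q(te_1)=\mathbb P(|\langle Y,e_1\rangle|>t/2)$, and we take $k=te_1$ with $t>0$ small.

For $i>1$ we have $r_{Y\pm h_i}-r_{Y\pm k}=\theta_i(\gamma^2\pm2\gamma Z_i)$. Write $r=r_{Y\pm k}$. On the event $|\gamma^2\pm2\gamma Z_i|\le C$, the difference of the two sides of (12) is at most
$$
\int\Big[\Psi(r+C\theta_i)-\Psi\big((r-C\theta_i)_+\big)\Big]e^{-L/2}\,du .
$$
This tends to zero by dominated convergence, with majorant $\Psi(r+C\theta_1)e^{-L/2}$. The event has probability close to one for large $C$, uniformly in $i$. This proves (12).

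*The case $D=\Delta^\beta$.* The derivative $\psi_\beta'$ is bounded, and $\int\sigma_f^{-2}\,dQ<\infty$ because $K$ has rank at least three. So $D$ is Lipschitz on $H$, which gives (12).

The derivative of $D$ at $y$ in the direction $w$ is $\int\psi_\beta'(z_y)z_w\,dQ$. This is a continuous linear function of $w$, and it is positive at $w=y\neq0$. Hence, for some $I$, the derivative at $Y$ is nonzero on $\operatorname{span}(e_1,\dots,e_I)$ with probability greater than $1-\eta$. By Fubini's theorem, the same holds for the derivative in one fixed direction $w$ of this span.

On that event, exactly one of $D(Y\pm tw)$ is smaller than $D(Y)$ for all small $t>0$. So $k=tw$ satisfies $q(k)>1-\eta$ when $t$ is small enough. ∎

*Proof of Theorem 2.* Put $y=x-m_0$, $\tilde y=x-m_1$ and $\ell=\log(dP_1/dP_0)(x)$. By Lemma 3, for $P_0$-almost every $x$ we have $r_{\tilde y}-r_y\to-2\ell$ and $r_y\sim r_{\tilde y}\sim N$.

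Both $r_y$ and $r_{\tilde y}$ are concave functions of $s=e^u$, and they are asymptotic to $c's^{1/a}$ by (10). The monotone density theorem [4, Theorem 1.7.2] allows such a relation to be differentiated. This gives $\dot r_y\sim\dot r_{\tilde y}\sim N/a$.

Define $u,\tilde u,\delta$ and $p$ as in Lemma 4, where $\delta$ may now have either sign. Then $r_y(u)-r_y(\tilde u)\to-2\ell$, while $p\to\infty$. Since $|\ddot r_y|\le\dot r_y$, it follows that $\delta\to0$ and $p\delta\to-2\ell$. Therefore
$$
L(u)-L(\tilde u)\to-2a\ell,\qquad\frac{\dot r_y(u)}{\dot r_{\tilde y}(\tilde u)}\to1 .
$$
So $\omega_{\tilde y}(v)/\omega_y(v)\to e^{-a\ell}$, and by (5) also $S_{\tilde y}(t)/S_y(t)\to e^{-a\ell}$.

In (3), any bounded range of $t$ contributes $O(\beta^2)$, whereas $\Delta^\beta(y)/\beta^2\to\infty$. Hence $\Delta^\beta(\tilde y)/\Delta^\beta(y)\to e^{-a\ell}$. The empirical statement follows from (11). ∎

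### 6.4 Local depth profiles

**Lemma 5.** *Let $K\ne0$, and let $B$ have an accumulation point in $(0,1]$. If $\Delta^\beta(y)=\Delta^\beta(y')$ for all $\beta\in B$, then $r_y=r_{y'}$.*

*Proof.* The deficit vanishes only at $0$, so we may assume that $y,y'\ne0$. For $\beta<1$ put $\varepsilon=1-\beta$, and define $\lambda_0$ by $2\bar\Phi(\lambda_0)=\varepsilon$. The neighborhood width at $t\ge0$ satisfies $\lambda_0\le\lambda\le\lambda_0+t$.

*Step 1: analyticity in $\beta$.* The number $w=\lambda-t$ solves $\Phi(2t+w)-\Phi(-w)=\beta$, and it lies in $[\Phi^{-1}(\beta),\lambda_0]$. The left side is an entire function of $w$, bounded on bounded sets uniformly in $t\ge0$. Its derivative at real $w$ is at least $\varphi(w)$.

By the inverse function theorem, $w$ is a uniformly bounded holomorphic function of the level on a disc about $\beta$ whose radius does not depend on $t$. The same is true of $\beta b_\beta(t)=2\Phi(t)-2\Phi(-w)-\beta$. So $\Delta^\beta(y)$ is real analytic in $\beta\in(0,1)$. Wherever $B$ accumulates, the deficits of $y$ and $y'$ thus agree along a sequence $\beta\uparrow1$.

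*Step 2: expansion as $\beta\uparrow1$.* Let $\nu$ be the law of $|z_y|$ minus the law of $|z_{y'}|$. Put $A=2\Phi-1$ and $\tau(t)=\bar\Phi(\lambda+t)/\varepsilon$. Then $\beta b_\beta=A-\varepsilon+2\varepsilon\tau$. Standard bounds on the normal tail give, for $\lambda_0\ge1$,
$$
0\le\tau(t)\le e^{-\lambda_0t}\ \text{ for } t\ge0,\qquad\tau(t)\ge\frac{\bar\Phi(\lambda_0+2t)}{2\bar\Phi(\lambda_0)}\ge c\ \text{ for } t\le\frac1{\lambda_0}.
$$
Along our sequence,
$$
0=\int A^2\,d\nu-2\varepsilon\int A\,d\nu+4\varepsilon\int A\tau\,d\nu+O(\varepsilon^2).
$$
Since $\int A\tau\,d\nu\to0$, we obtain successively
$$
\int A^2\,d\nu=0,\qquad\int A\,d\nu=0,\qquad\int A\tau\,d\nu=O(\varepsilon)=O(e^{-\lambda_0^2/2}). \tag{13}
$$

*Step 3: the two laws agree.* By Lemma 2, $\nu$ has an analytic density near $0$. Suppose that this density is not identically zero. After exchanging $y$ and $y'$ if necessary, it is at least $ct^j$ on some interval $(0,t_0]$, for some integer $j\ge0$. Then
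$$
\int A\tau\,d\nu\ge c\lambda_0^{-j-2}-2e^{-\lambda_0t_0}
$$
for large $\lambda_0$, which contradicts (13).

So $S_y=S_{y'}$ near $0$. We may assume that $r_y(\infty)\le r_{y'}(\infty)$. By analyticity, the two functions agree on $[0,r_y(\infty)^{1/2})$. Beyond this interval $S_y=0$, so $S_y\le S_{y'}$ everywhere. Since $A^2$ is strictly increasing on $[0,\infty)$, the first identity in (13) forces $S_y=S_{y'}$. Lemma 2 now gives $r_y=r_{y'}$. ∎

*Proof of Theorem 3.* Let $\mathcal A$ be the $\sigma$-field generated by $\Pi_B$, which is a Borel map. For $\rho>0$ define
$$
d_{j,\rho}(x)=\langle x-m_j,(K_j+\rho)^{-1}(x-m_j)\rangle .
$$
By Lemma 5, $d_{j,\rho}$ is constant on the fibers of $\Pi_B$. It is therefore $\mathcal A$-measurable, because disjoint analytic sets can be separated by a Borel set [17, Theorem 14.7].

Two Gaussian measures are either equivalent or singular [5, Theorem 2.7.2]. It thus suffices to prove two things about a pair of classes, which we call $P_0$ and $P_1$. If they are equivalent, their likelihood ratio has an $\mathcal A$-measurable version. If they are singular, a set in $\mathcal A$ separates them.

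Fix an orthonormal basis of $H$. Let $X_\rho=X+\sqrt\rho\,\zeta\in\mathbb R^{\mathbb N}$, where $\zeta$ is a standard normal sequence independent of $X$. When $X\sim P_j$, the law $P_j^\rho$ of $X_\rho$ has a density $p_j$ with respect to the law of $\sqrt\rho\,\zeta$. Computing in an eigenbasis of $K_j$ gives
$$
\log p_j(w)=\frac1{2\rho}\langle w,K_j(K_j+\rho)^{-1}w\rangle+\langle w,(K_j+\rho)^{-1}m_j\rangle+\text{const}.
$$
The quadratic form is well defined because $K_j$ has finite trace.

Put $\ell_\rho=\log(p_1/p_0)(X_\rho)$ and $T_\rho=E[\ell_\rho\mid X]$. Since $\rho^{-1}K_j(K_j+\rho)^{-1}=\rho^{-1}-(K_j+\rho)^{-1}$, averaging over $\zeta$ gives
$$
T_\rho=\tfrac12\big(d_{0,\rho}(X)-d_{1,\rho}(X)\big)+\text{const}(\rho).
$$
Thus $T_\rho$ is $\mathcal A$-measurable. Under either class, $\ell_\rho$ and $T_\rho$ are $L^2$ limits of polynomials of degree at most two in Gaussian variables.

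*Equivalent classes.* Let $\Lambda=dP_1/dP_0$. Under $P_0$ we have $e^{\ell_\rho}=E[\Lambda(X)\mid X_\rho]$. This converges to $\Lambda(X)$ in $L^1$ as $\rho\to0$. To see this, approximate $\Lambda$ in $L^1(P_0)$ by a bounded Lipschitz function $g$ of finitely many coordinates, and note that
$$
E\big|E[g(X)\mid X_\rho]-g(X)\big|\le2E|g(X)-g(X_\rho)|\to0.
$$
Hence $\ell_\rho\to\log\Lambda(X)$ in probability. For Gaussian polynomials of bounded degree, convergence in probability implies convergence in $L^2$ [16, Theorem 6.12]. Taking conditional expectations gives $T_\rho\to\log\Lambda$ in $L^2(P_0)$, as required.

*Singular classes.* The Kullback–Leibler divergence is lower semicontinuous under weak convergence. Therefore
$$
E_0T_\rho=-\mathrm{KL}(P_0^\rho\,\|\,P_1^\rho)\to-\infty .
$$
The Carbery–Wright inequality [6, Theorem 8] states that $\mathbb P(|T|\le t)\le C(t/E|T|)^{1/2}$ for every Gaussian polynomial $T$ of degree at most two, with an absolute constant $C$. So $P_0(|T_\rho|\le t)\to0$ for each $t$.

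By Jensen's inequality, $E_0e^{T_\rho}\le E_0e^{\ell_\rho}=1$, so $P_0(T_\rho>t)\le e^{-t}$. The last two statements imply $P_0(T_\rho\ge0)\to0$. By symmetry, $P_1(T_\rho\le0)\to0$. Choose $\rho_n$ along which both probabilities are summable. The set $\{T_{\rho_n}>0\text{ infinitely often}\}$ then separates the classes. ∎

*Proof of Theorem 4.* We use the irregularity of the tails of a Dirichlet process, a phenomenon studied on the line by Doss and Sellke [12].

*Step 1: distant components occur in every direction.* Put $D_n=(\sum_{k\le n}R_k^2)^{1/2}$. Truncating at $Cn$ shows that $\mathbb P(D_n>Cn)\le c/C$. Hence $\liminf_n D_n/n<\infty$ almost surely, and so
$$
\sum_j\frac1{\max(j,D_{j-1})}=\infty\quad\text{almost surely.}
$$
Fix $\delta\in(0,1/2)$ and a nonempty open subset $O$ of the unit sphere. Given the variables with smaller index, the event
$$
R_j>\max(j,D_{j-1})/\delta,\qquad V_j>1-\delta,\qquad\Theta_j\in O
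$$
has probability at least $c(\delta,O)/\max(j,D_{j-1})$. By Lévy's conditional Borel–Cantelli lemma, it occurs infinitely often. Also, $\sum_{k<j}\log(1-V_k)=O(j)$ by the strong law.

Let $\delta$ range over the rationals and $O$ over a countable base. We conclude that, outside a single null set, every unit vector $v$ admits a subsequence of indices along which
$$
\Theta_j\to v,\qquad V_j\to1,\qquad\frac{\max(j,D_{j-1})}{R_j}\to0,\qquad\log\frac1{p_j}=O(j). \tag{14}
$$

*Step 2: these components separate points.* Fix such a $P$. Suppose that $x\ne x'$ have the same depths at all the levels $1-2^{-k}$. Apply (14) with $v=(x-x')/\|x-x'\|$. Choose $\varepsilon_j\in(p_j/4,p_j/2]$ of the form $2^{-k}$, and let $\beta_j=1-\varepsilon_j$.

The $\beta_j$-neighborhood of $f(x)$ leaves out mass $\varepsilon_j$. Let $\varepsilon_jT_{j,f}(x)$ be the mass left out on the right minus the mass left out on the left. Put $A_f(x)=2F_f(f(x))-1$. Then $|T_{j,f}|\le1$ and $\beta_jb_{\beta_j}=A_f+\varepsilon_jT_{j,f}$. Hence
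$$
\beta_j^2\Delta^{\beta_j}(x,P)=\int A_f(x)^2\,dQ+2\varepsilon_j\int A_f(x)T_{j,f}(x)\,dQ+O(\varepsilon_j^2). \tag{15}
$$

By (14), $f(\Theta_j)\to f(v)$ and $\max_{k<j}|f(R_k\Theta_k)|/R_j\to0$ in $L^2(Q)$. Passing to a further subsequence, both limits hold $Q$-almost surely. Fix such an $f$ with $f(v)>0$, and put $a_j=R_jf(v)/2$.

The $j$-th component places mass $p_j(1-o(1))>\varepsilon_j$ to the right of $f(x)+a_j$. So the neighborhood width is at least $a_j$. To the left of $f(x)-a_j$, the components $k\le j$ place mass at most $\exp(-c_fR_j^2)$, which is $o(\varepsilon_j)$ by (14). The components $k>j$ have total mass $p_j(1-V_j)/V_j=o(\varepsilon_j)$. Thus $T_{j,f}(x)\to1$.

The case $f(v)<0$ is symmetric, and the same argument applies to $x'$. So $T_{j,f}(x)$ and $T_{j,f}(x')$ both tend to $\operatorname{sign}f(v)$. Comparing the terms of order $1$ and of order $\varepsilon_j$ in (15) gives
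$$
\int\big(A_f(x)-A_f(x')\big)\operatorname{sign}f(x-x')\,dQ=0 .
$$
But $F_f$ is strictly increasing and $f(x-x')\neq0$ almost surely, so the integrand is almost surely positive. This contradiction proves injectivity.

An injective Borel map between Polish spaces generates the Borel $\sigma$-field of its domain [17, Theorem 15.1]. Sufficiency follows. ∎

*Proof of Corollary 1.* By sufficiency, the indicators of the Bayes regions are Borel functions of the profile, which takes values in a compact product of intervals. By the Stone–Weierstrass theorem they can be approximated in $L^1$ by rational polynomials in finitely many coordinates.

Hence, given $\eta>0$, there is a tuple for which the polynomial of the true class is strictly the largest with probability at least $1-R^*-\eta$. By Proposition 2, the finitely many coordinates involved are estimated consistently. So the empirical version of this rule has limiting risk at most $R^*+\eta$.

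Conditionally on the first half of the sample and on the directions, Hoeffding's inequality shows that selecting among $n$ rules adds $O(\sqrt{\log n/n})$ to the expected risk. Since $\eta$ is arbitrary, the risk tends to $R^*$. ∎

## References

[1] Berrendero, J. R., Bueno-Larraz, B. and Cuevas, A. (2020). On Mahalanobis distance in functional settings. *J. Mach. Learn. Res.* 21.

[2] Berrendero, J. R., Cuevas, A. and Torrecilla, J. L. (2018). On the use of reproducing kernel Hilbert spaces in functional classification. *J. Amer. Statist. Assoc.* 113.

[3] Biau, G., Bunea, F. and Wegkamp, M. (2005). Functional classification in Hilbert spaces. *IEEE Trans. Inform. Theory* 51.

[4] Bingham, N. H., Goldie, C. M. and Teugels, J. L. (1987). *Regular Variation*. Cambridge University Press.

[5] Bogachev, V. I. (1998). *Gaussian Measures*. American Mathematical Society.

[6] Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8.

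[7] Chakraborty, A. and Chaudhuri, P. (2014). On data depth in infinite dimensional spaces. *Ann. Inst. Statist. Math.* 66.

[8] Cuesta-Albertos, J. A. and Dutta, S. (2016). On perfect classification and clustering for Gaussian processes. arXiv:1602.04941.

[9] Cuesta-Albertos, J. A., Febrero-Bande, M. and Oviedo de la Fuente, M. (2017). The $DD^G$-classifier in the functional setting. *TEST* 26.

[10] Cuevas, A. and Fraiman, R. (2009). On depth measures and dual statistics. A methodology for dealing with general data. *J. Multivariate Anal.* 100.

[11] Delaigle, A. and Hall, P. (2012). Achieving near perfect classification for functional data. *J. R. Stat. Soc. B* 74.

[12] Doss, H. and Sellke, T. (1982). The tails of probabilities chosen from a Dirichlet prior. *Ann. Statist.* 10.

[13] Dutta, S., Sarkar, S. and Ghosh, A. K. (2016). Multi-scale classification using localized spatial depth. *J. Mach. Learn. Res.* 17.

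[14] Fernandez-Piana, L. and Svarc, M. (2018). An integrated local depth. arXiv:1803.03627.

[15] Ghosh, A. K. and Chaudhuri, P. (2005). On maximum depth and related classifiers. *Scand. J. Statist.* 32.

[16] Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

[17] Kechris, A. S. (1995). *Classical Descriptive Set Theory*. Springer.

[18] Li, J., Cuesta-Albertos, J. A. and Liu, R. Y. (2012). DD-classifier: nonparametric classification procedure based on DD-plot. *J. Amer. Statist. Assoc.* 107.

[19] Magnus, J. R. (1986). The exact moments of a ratio of quadratic forms in normal variables. *Ann. Économ. Statist.* 4.

[20] Mosler, K. and Mozharovskyi, P. (2017). Fast DD-classification of functional data. *Statist. Papers* 58.

[21] Paindaveine, D. and Van Bever, G. (2013). From depth to local depth: a focus on centrality. *J. Amer. Statist. Assoc.* 108.

[22] Paindaveine, D. and Van Bever, G. (2015). Nonparametrically consistent depth-based classifiers. *Bernoulli* 21.

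[23] Sethuraman, J. (1994). A constructive definition of Dirichlet priors. *Statist. Sinica* 4.

[24] Wang, S., Leblanc, A. and McNicholas, P. D. (2025). $\beta$-integrated local depth and corresponding partitioned local depth representation. arXiv:2506.14108.
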